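# How Long Does It Take to Align Two Unlabeled Networks Under Partial Overlap?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two networks sampled from a common random graph can be aligned exactly even if they share a vanishing fraction of their nodes, provided that computation is free. We study what this costs. Let the generator graph have density $n^{-a}$, and let nodes and edges be sampled at rates $n^{-b}$ and $n^{-c}$, where $a,b>0$ and $c\ge0$. Throughout the region $a+2b+2c<1$, we recover the shared nodes and their matching, without seeds, in time $\exp(n^{\nu+o(1)})$, where $\nu=2(ab+c)/(1-a)$.**

**We prove that no semidefinite relaxation of the structural mismatch cost improves on this exponent. Every relaxation of size $\exp(n^{\nu-\varepsilon})$ prefers a fictitious alignment, which uses no shared node, to the true one. Low-degree polynomial tests fail below the same exponent. Both lower bounds are unconditional and hold even without edge noise.**

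## I. Introduction

Network alignment asks for the correspondence between the nodes of two unlabeled graphs that describe related populations. Usually, many nodes of each graph are absent from the other. Kazemi, Yartseva and Grossglauser [15] modeled this by sampling both nodes and edges from a random generator graph. They proved that minimizing a mismatch cost over all partial matchings identifies the shared nodes and matches them correctly. They concluded that ignorance of the shared set is asymptotically free, and suggested that their cost function could guide efficient algorithms.

The statistical limits have since been refined. Huang, Song and Yang [11] found the recovery thresholds up to constants, leaving algorithms and hardness open. Huang and Yang [12] found the sharp detection threshold. Efficient seedless algorithms are known for full node overlap [9], [19], and, for partial recovery in sparse graphs, for sufficiently large constant overlap [18]. These guarantees do not cover a polynomially small overlap.

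On the negative side, low-degree lower bounds are known for full overlap [8], and, at polylogarithmic degree, for a random subgraph planted in a dense graph [3]. Sum-of-squares lower bounds are known for specially constructed isomorphism instances [20] and for problems on a single random graph [2], [14]. Lower bounds against all semidefinite relaxations were proved for worst-case constraint satisfaction by Lee, Raghavendra and Steurer [17], and made exponential by Kothari and Lin [16]. We know of no such published bound for the alignment of random graphs.

**Contributions**

(a) We give an exact, seedless alignment algorithm with running time $\exp(n^{\nu+o(1)})$, for an explicit exponent $\nu$.

(b) We show that every semidefinite relaxation of the cost function of [15] with a smaller size exponent fails on typical instances. In particular, the sum-of-squares hierarchy needs $n^{\nu-o(1)}$ levels.

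(c) We show that polynomials of degree $n^{\nu-\varepsilon}$ do not even detect the overlap.

Section II contains the model and the results. Section III analyzes the algorithm, Section IV proves the lower bounds, and Section V concludes. Standard tools and two longer proofs are in the appendices.

## II. Model and the Cost of Perfect Matching

### A. Random Bigraph Model

We use the $G(n,p;t,s)$ model of [15]. Draw a generator $G\sim G(n,p)$. Independently for $i=1,2$, put each node in $V_i$ with probability $t$, and each edge of $G[V_i]$ in $E_i$ with probability $s$. The graphs $G_i=(V_i,E_i)$ are observed after independent random relabelings. Let $V_0=V_1\cap V_2$ and $n_i=|V_i|$. The goal is to find $\pi_0=\{[i,i]:i\in V_0\}$.

The parameters are known and satisfy

$$p=n^{-a+o(1)},\qquad t=n^{-b+o(1)},\qquad s=n^{-c+o(1)},$$

with fixed $a,b>0$, $c\ge0$ and $a+2b+2c<1$. Put

$$p_0=ps^2,\qquad d=nt^2p_0,\qquad \nu=\frac{2(ab+c)}{1-a}.$$

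Then $d=n^{\Omega(1)}$ and $0<\nu<a+2c<1-2b$. If instead $a+2b+2c>1$, most shared nodes are isolated in the intersection graph, which precludes perfect matching [15].

We condition throughout on $V_1,V_2$, with $n_{1,2}\sim nt$ and $n_0\sim nt^2$. These estimates hold with high probability (w.h.p.).

### B. Structural Mismatch and Its Relaxations

A *matching* is a set of *couples* $u=[u_1,u_2]\in V_1\times V_2$ with distinct first coordinates and distinct second coordinates. A couple is *true* if it lies in $\pi_0$, and *false* otherwise.

*Definition 1:* A pair $\{u,u'\}$ of couples of a matching $\pi$ is *common* if $u_1u_1'\in E_1$ and $u_2u_2'\in E_2$. It is *mismatched* if exactly one of these holds. We write $C_\pi$ and $\Phi_\pi$ for the numbers of common and mismatched pairs.

The cost $\Delta_\pi$ of [15] is $\Phi_\pi$ plus $\alpha$ times the number of edges with an unmatched endpoint. Minimizing it is the same as maximizing the *gain*

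$$\Gamma_\pi=\Delta_\emptyset-\Delta_\pi=2\alpha C_\pi-(1-\alpha)\Phi_\pi .$$

We allow any $\alpha\le1$ with $\alpha-(1-s)=\Omega(s)$. This includes the choice $\alpha=1-s(1+p)/2$ of [15].

Let $x_u(\pi)=1_{\{u\in\pi\}}$. Both $\Gamma$ and $\Phi$ are quadratic in these variables.

*Definition 2:* A *relaxation of size $r$* is an $r$-dimensional space $\mathcal U$ of real functions on matchings. It contains $1$ and every $x_u$, and does not depend on $E_1,E_2$. A *pseudo-matching* is a linear functional $\tilde{\mathrm E}$ on $\mathrm{span}\{fg:f,g\in\mathcal U\}$ with $\tilde{\mathrm E}1=1$ and $\tilde{\mathrm E}f^2\ge0$ for all $f\in\mathcal U$.

Polynomials of degree at most $k$ give level $k$ of the sum-of-squares hierarchy, of size $n^{O(k)}$.

As in [17], the definition covers every semidefinite extended formulation. Suppose that matchings are represented by positive semidefinite (PSD) $r\times r$ matrices $X_\pi$ in a fixed affine space, and that the input enters through an affine objective. Let $\mathcal U$ be spanned by $1$, the $x_u$, and the entries of $X_\pi^{1/2}$. Its size is at most $r^2+n^2+1$, and each pseudo-matching gives a feasible point $\tilde{\mathrm E}X_\pi$ of value $\tilde{\mathrm E}\Gamma$.

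### C. The Exponent of Alignment

Fix $\varepsilon\in(0,\nu)$.

*Theorem 3:* There is an algorithm that runs in time $\exp(n^{\nu+\varepsilon})$ and w.h.p. outputs $\pi_0$.

*Theorem 4:* There is $\delta>0$ such that every relaxation of size at most $\exp(n^{\nu-\varepsilon})$ has, w.h.p., a pseudo-matching with

$$\tilde{\mathrm E}\,\Gamma\ \ge\ n^{\delta}\,\Gamma_{\pi_0}>0$$

and with $\tilde{\mathrm E}x_u=0$ whenever $u$ contains a node of $V_0$. If $s=1$, it also satisfies $|\tilde{\mathrm E}\Phi|\le\exp(-n^{\nu-\varepsilon})$.

*Theorem 5:* Let $\mathbb Q$ be the law of independent $G(n_1,ps)$ and $G(n_2,ps)$ graphs. Let $\mathbb P$ be the law of the observed graphs, conditioned on a suitable event of probability $1-o(1)$. Uniformly over polynomials $f$ of degree at most $n^{\nu-\varepsilon}$ in the edge indicators,

$$|\mathrm E_{\mathbb P}f-\mathrm E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$

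We comment on these statements before turning to the proofs.

For constant $s$, an oracle that reveals $V_0$ makes the problem solvable in polynomial time [9]. Without the oracle, $\nu=2ab/(1-a)$ is positive for every $b>0$. Thus, within these models of computation, ignorance of $V_0$ accounts for all of the difficulty.

As $a+2b+2c\to1$, we have $\nu\to1-2b$. Near the statistical threshold, the exponent is therefore that of exhaustive search over matchings of size $n_0$.

When $s=1$, one might strengthen the sum-of-squares program by forbidding mismatched pairs outright. Section IV-D shows that this does not help.

The lower bounds concern relaxations and polynomials, not arbitrary algorithms. Theorem 4 is a statement about the relaxed objective, and does not exclude every conceivable rounding procedure. The matching upper bound is combinatorial, and we do not claim that a relaxation attains it.

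## III. Proof of Theorem 3

The algorithm looks for small matchings with slightly more than $1/a$ common pairs per couple. These appear inside $\pi_0$ once their size passes $n^\nu$, and at that size they do not appear by accident. A maximal disjoint family of them is close to $\pi_0$, and a local procedure removes the remaining errors.

Small common subgraphs were used for alignment in [1], and dense common subgraphs in [7]. The pruning step is the $k$-core idea of [6].

### A. Orbits

View a matching $\sigma$ of size $v$ as a partial injection on the nodes of $G$. Its couples split into *orbits*, which are paths and cycles. The true couples are the cycles of length one. Give each couple the weight

$$w_u=\begin{cases}\max(v^{1/\ell},vp)&\text{if $u$ lies on a cycle of length }\ell,\\ vp&\text{if $u$ is the last couple of a path},\\ \max(1,vp)&\text{otherwise.}\end{cases}$$

For $e=\{u,u'\}$, let $w_e=\min(w_u,w_{u'})$. The next estimate drives both the algorithm and the lower bounds. It is proved in Appendix II.

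*Lemma 6:* For any parameters of the model and any fixed matching $\sigma$ of size $v$,

$$\mathrm E\prod_{e\text{ common}}(2p_0w_e)^{-1}\le e^{2v}.$$

### B. Cores

In this section, take a small $\delta\in(0,b)$ and put $\kappa=(1+\delta)/a$. Define $k_0=n^\mu$, with $\mu$ constant, by

$$z:=n_0p_0^\kappa k_0^{\kappa-1}=n^{\delta/100+o(1)}. \tag{1}$$

Then $\mu(\kappa-1)>2b$, and $\mu\to\nu$ as $\delta\to0$. Choose $\delta$ so that $\mu<\min(\nu+\varepsilon,\,a+2c)$. In particular, $k_0p_0\to0$.

A *core* is a nonempty matching of size at most $k_0$ in which every set $T$ of couples meets at least $\kappa|T|$ common pairs.

*Lemma 7:* W.h.p., fewer than $1/50$ of the couples of each core are false.

*Proof:* Fix $\sigma$ of size $v\le k_0$, and put $y_u=-\log(2p_0w_u)\ge0$. If $\sigma$ is a core, apply the definition to the level sets of $y$ and integrate. This gives

$$\sum_{\{u,u'\}\text{ common}}\max(y_u,y_{u'})\ge\kappa\sum_uy_u .$$

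By Lemma 6 and Markov's inequality,

$$\mathrm P[\sigma\text{ is a core}]\le e^{2v}\prod_u(2p_0w_u)^\kappa. \tag{2}$$

We sum (2) over $\sigma$ by listing its orbits. There are at most $4^v$ sequences of orbit lengths and kinds. A cycle with $\ell$ couples can be chosen in at most $n_0^\ell$ ways. A path with $\ell$ couples can be chosen in at most $n_1n_2n_0^{\ell-1}\le2n\,n_0^\ell$ ways.

A matching with $j$ orbits is listed at least $j!$ times, and $1/j!\le e^vv^{-j}$. Each orbit thus receives a factor $1/v$. Spread this factor evenly over the couples of a cycle. On a path, assign the factor $n/v$ to the last couple.

Up to constants, the contribution of each couple to the sum is now as follows.

- A true couple contributes $(n_0/v)(p_0v)^\kappa\le z$.
- A false couple with $w_u=vp$ contributes at most $n_0(n/v)(p_0vp)^\kappa\le z\,np^\kappa=z\,n^{-\delta+o(1)}$.
- Any other false couple has $w_u\le\sqrt v$ and contributes $n_0p_0^\kappa w_u^{\kappa-1}\le z\,n^{-b}$.

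The expected number of cores of size $v$ with at least $v/50$ false couples is therefore at most $n^{v(\delta/100-\delta/50+o(1))}$. The sum over $v\ge1$ tends to zero. ■

The intersection graph $G_0=(V_0,E_1\cap E_2)$ has law $G(n_0,p_0)$. Bernstein's inequality and a union bound show that w.h.p., uniformly over nodes $i$ and sets $U\subseteq V_0$,

$$\deg_{G_0}(i)=(1+o(1))d,\qquad e(G_0[U])=\tfrac12p_0|U|^2+o(d|U|). \tag{3}$$

*Lemma 8:* Under (3), every set of at least $n_0/200$ true couples contains a core.

*Proof:* The corresponding subgraph of $G_0$ has average degree at least $d/300$. By (1), the quantity $n_0d^{-\kappa/(\kappa-1)}$ grows polynomially and is polynomially smaller than $k_0$. The theorem of Janzer, Sudakov and Tomon (Lemma 14) therefore gives a nonempty set $U$ with $|U|\le k_0$ that spans at least $\kappa|U|$ edges.

Take $U$ minimal under inclusion. For each $T\subseteq U$ with $T\ne\emptyset$, the set $U\setminus T$ spans at most $\kappa|U\setminus T|$ edges. Hence $T$ meets at least $\kappa|T|$ edges. ■

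### C. From Cores to the Perfect Matching

Let $\theta=d/10$.

*Lemma 9:* W.h.p., every matching with between $1$ and $n_0$ false couples has a false couple that lies in fewer than $\theta$ common pairs.

*Proof:* Fix the set $T$ of $j$ false couples, in at most $n^{2j}$ ways, and add all true couples compatible with it. At most $2jn_0$ pairs meet $T$. If the claim fails for $T$, at least $\theta j/2$ of them are common.

Apart from at most $j/2$ transpositions, each such pair involves two distinct node pairs of $G$. It shares a node pair with at most two others. We can thus select $h=\lceil\theta j/7\rceil$ common pairs that involve $2h$ distinct node pairs. This has probability at most

$$\binom{2jn_0}{h}(ps)^{2h}=O(p)^h.$$

Since $\theta\gg\log n$, the union bound tends to zero. ■

*Proof of Theorem 3:* The algorithm has three phases.

1. Start with $\sigma=\emptyset$. While there is a core on the unused nodes, add it to $\sigma$.
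2. While some couple of $\sigma$ lies in fewer than $\theta$ common pairs, delete it.
3. While some couple of unused nodes forms at least $\theta$ common pairs with $\sigma$, add it.

Exhaustive search implements this in time $n^{O(k_0)}\le\exp(n^{\nu+\varepsilon})$.

After Phase 1, Lemma 7 leaves at most $n_0/49$ false couples. Each blocks at most two true ones. By Lemma 8, fewer than $2n_0/49+n_0/200<n_0/20$ true couples are missing. By (3), the true part of $\sigma$ has at least $(0.45-o(1))dn_0$ common pairs.

After Phase 2, no false couple remains, by Lemma 9. Pruning destroys at most $\theta n_0$ common pairs of the true part, so at least $(0.35-o(1))dn_0$ remain. By the degree bound in (3), $|\sigma|>n_0/2$.

Phase 3 never adds a false couple, again by Lemma 9. Suppose that the set $U$ of missing shared nodes is nonempty. Since $|U|<n_0/2$, (3) shows that at least $(1/2-o(1))d|U|$ edges of $G_0$ leave $U$. Hence some true couple can be added, and the algorithm stops only at $\pi_0$. ■

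## IV. Proof of Theorems 4 and 5

Outside $V_0$, the two graphs are independent. We imagine a larger overlap planted there, and truncate the Fourier expansion of the resulting likelihood. This is the pseudo-calibration recipe of [2].

The difficulty is to prove positivity for an arbitrary relaxation. We show that after random nodes are forgotten, every PSD function of the graphs is extremely close to a sum of low-degree squares. Against such squares, the truncation is invisible.

Approximation by low-degree squares is the strategy of [17], and random subsampling connects semidefinite programs to polynomials in [10]. Pseudo-calibration was used against linear programs in [4]. Our conditioning on the absence of dense subgraphs follows [8], [24].

### A. Width and Smoothing

Let $H=(A,B)$ consist of two independent random graphs of density $ps$ on disjoint node sets, whose union is $V$. Let $(\chi_E)$ be the orthonormal product basis, indexed by sets $E$ of potential edges.

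The *width* of $E$ is the size of the set $V(E)$ of nodes that it touches. We write $f^{=i}$ and $f^{\le i}$ for the corresponding parts of a function $f$. For $W\subseteq V$, let $P_Wf=\mathrm E[f\mid H[W]]$.

For matrix-valued functions, $\|f\|_2^2$ is the expected squared Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the associated inner product. Let $\mathcal C_D$ be the cone of sums of functions $\phi\phi^{\mathsf T}$, where $\phi$ is vector-valued and $\phi=\phi^{\le D}$. Its members have width at most $2D$.

*Lemma 10:* Let $W$ contain each node independently with probability $\rho=e^{-240}$. For every $\eta>0$ there is $D_\eta$ such that, for all $D\ge D_\eta$ and every PSD-valued function $M$ of any dimension,

$$\mathrm E_W\inf_{S\in\mathcal C_D}\|P_WM-S\|_2\le\exp(-D^{1-\eta})\,\|M\|_2 .$$

The proof is in Appendix III.

### B. The Planted Likelihood

From now on, put

$$\kappa=1/a,\qquad D=\lfloor n^{\nu-\varepsilon/2}\rfloor,\qquad N=nt/2,$$

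and fix $0<\delta<\min(b,(\kappa-1)\varepsilon/4)$. Assume that $A$ and $B$ each have between $N$ and $4N$ nodes. Let $m$ be an integer with $n_0\le m\le n^\delta n_0$, and put

$$\tau=m/N,\qquad \xi=\max\bigl(1,(3D)^{\kappa-1}s^{2\kappa}\bigr).$$

Since $\nu(\kappa-1)=2b+2c\kappa$, we have

$$\tau^2\xi\to0,\qquad mp_0^\kappa D^{\kappa-1}\to0,\qquad Dp_0\to0. \tag{4}$$

To *plant* a matching $\pi$ is to give the two edge indicators of each of its pairs their joint law in the bigraph model. The likelihood ratio $L_\pi$ is a product over the pairs of $\pi$. Its factors equal $1/p$ on common pairs, are at most $1$ on mismatched pairs, and are at most $1+2p_0$ otherwise.

Call $\pi$ *sparse* if every set of $k\le3D$ of its couples contains at most $\kappa k$ common pairs. For $|\pi|=m$, let $\mathcal G_\pi$ be the event that $\pi$ is sparse, $C_\pi\le m^2p_0$ and $\Phi_\pi\le2m^2ps$.

When $\pi$ is planted, $\mathcal G_\pi$ holds w.h.p. Indeed, the two count bounds follow from Lemma 13, and by (4) sparsity fails with probability at most

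$$\sum_{1\le k\le3D}\binom mk(ekp_0)^{\kappa k}\le\sum_{k\ge1}O(mp_0^\kappa D^{\kappa-1})^k=o(1).$$

*Lemma 11:* Let $Y$ consist of $k\le3D$ nodes of each graph. Let $\bar L_Y$ be the average of $L_\sigma1_{\{\sigma\text{ sparse}\}}$ over the $k!$ matchings with node set $Y$. Then $\mathrm E\bar L_Y^2\le(C\xi)^k$, where $C$ depends only on $\kappa$.

*Proof:* Expand the square and use one factor to change the measure. This bounds $\mathrm E\bar L_Y^2$ by the expectation of $L_\sigma1_{\{\sigma\text{ sparse}\}}$ in the $G(k,p;1,s)$ model, with $\sigma$ a uniform permutation. Since $kp_0\le1$,

$$L_\sigma\le e^kp^{-C_\sigma}=e^k\prod_{e\text{ common}}(2p_0w_e)^{-1}\prod_{e\text{ common}}2s^2w_e .$$

Put $y_u=\log\max(1,2s^2w_u)$. Sparsity, applied to the level sets of $y$, gives

$$\sum_{\{u,u'\}\text{ common}}\min(y_u,y_{u'})\le\kappa\sum_uy_u.$$

On a cycle of length $\ell$, we have $e^{y_u}\le2\max(1,s^2k^{1/\ell})$. If $\sigma$ has $j$ cycles, the last product in the bound on $L_\sigma$ is therefore at most $2^{\kappa k}(k\xi)^j$.

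By Lemma 6, the first product has expectation at most $e^{2k}$. Finally, $\xi^j\le\xi^k$ and $\mathrm E_\sigma k^j=\binom{2k-1}{k}\le4^k$. ■

Let $\Pi$ be a uniform matching of size $m$.

*Lemma 12:* For each $\pi$, let $\beta_\pi\in[-1,1]$ be a function of the edge indicators of the pairs of $\pi$ that vanishes unless $\pi$ is sparse. Put $F=\mathrm E_\Pi[L_\Pi\beta_\Pi]$. There is $\gamma=o(1)$, independent of the choice of the $\beta_\pi$, such that

$$\|F^{=i}\|_2\le\gamma^i\qquad(0\le i\le3D).$$

*Proof:* The case $i=0$ is immediate. Let $\partial_X=\prod_{x\in X}(I-P_{V\setminus\{x\}})$, the projection onto the characters with $V(E)\supseteq X$. Then

$$\|F^{=i}\|_2^2=\sum_{|X|=i}\|\partial_XP_XF\|_2^2 .$$

Only matchings $\pi$ that cover $X$ contribute to $\partial_XP_XF$. For such a $\pi$, let $\sigma$ consist of its couples with both nodes in $X$. Let $Y$ be the node set of $\sigma$, and let $Z=X\setminus Y$. Write $k=|\sigma|$ and $j=|Z|$, so that $2k+j=i$.

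Let $\mathcal E_{\sigma,Z}$ be the event that $\Pi$ covers $X$ and gives this $\sigma$. Since $m\le N/2$,

$$\mathrm P[\sigma\subseteq\Pi]\le(2\tau/N)^k,\qquad \mathrm P[\mathcal E_{\sigma,Z}]\le(2\tau/N)^k\tau^j. \tag{5}$$

On this event, $P_X(L_\pi\beta_\pi)=L_\sigma1_{\{\sigma\text{ sparse}\}}\,\beta_{\pi,X}$. Here $\beta_{\pi,X}$ is the conditional expectation of $\beta_\pi$ given $H[X]$ when $\pi$ is planted, set to zero where $L_\sigma=0$.

We claim that, for fixed $\pi\supseteq\sigma$,

$$\sum_Z\mathrm E\bigl[(\partial_Z\beta_{\pi,Y\cup Z})^2\mid H[Y]\bigr]\le2^j, \tag{6}$$

where the sum is over the $j$-sets $Z$ with $\pi\in\mathcal E_{\sigma,Z}$.

To see this, fix $H[Y]$. Each pair of $\pi$ not inside $\sigma$ carries an independent two-bit variable. Take the orthogonal (Efron–Stein) decomposition $\beta_\pi=\sum_E\beta_E$ in these variables, so that $\sum_E\|\beta_E\|_2^2\le1$.

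The graph $H[X]$ reveals at most one bit of each variable. The conditional expectation of $\beta_E$ is zero unless every variable in $E$ has a revealed bit. In that case it is a multiple of the character of those bits, of norm at most $\|\beta_E\|_2$. Different sets $E$ give different characters.

This term survives $\partial_Z$ only if the couples outside $\sigma$ touched by $E$ are exactly the $j$ couples meeting $Z$. Each $E$ therefore contributes for at most $2^j$ sets $Z$, which proves (6).

Put $g_{\sigma,Z}=\mathrm E_\Pi[1_{\mathcal E_{\sigma,Z}}\partial_Z\beta_{\Pi,X}]$. By Cauchy–Schwarz, (5) and (6),

$$\sum_{|Z|=j}\mathrm E\bigl[g_{\sigma,Z}^2\mid H[Y]\bigr]\le(2\tau/N)^{2k}(2\tau)^j. \tag{7}$$

Now

$$\partial_XP_XF=\sum_{Y\subseteq X}\partial_Y\sum_{\sigma\text{ on }Y}L_\sigma1_{\{\sigma\text{ sparse}\}}\,g_{\sigma,X\setminus Y}.$$

There are at most $2^i$ sets $Y$, and each $\partial_Y$ is a contraction. The square of the inner sum is at most

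$$k!\,\bar L_Y\sum_\sigma L_\sigma1_{\{\sigma\text{ sparse}\}}\,g_{\sigma,Z}^2.$$

Sum over $Z$ using (7), and then over the at most $(4N)^{2k}/k!^2$ sets $Y$. Lemma 11 yields

$$\|F^{=i}\|_2^2\le(16\tau)^i\sum_{k\le i/2}(C\xi)^k=O(\tau\sqrt\xi)^i.$$

By (4), this proves the lemma. ■

*Proof of Theorem 5:* Give $A,B$ the sizes $n_1,n_2$, and take $m=n_0$ and $\beta_\pi=1_{\mathcal G_\pi}$. Conditioned on $\mathcal G_{\pi_0}$, the observed graphs have density $F/\mathrm EF$ with respect to $\mathbb Q$, and $\mathrm EF\to1$. A polynomial of degree at most $D$ has width at most $2D$. The claim follows from Lemma 12 and Cauchy–Schwarz. ■

### C. The Pseudo-Matching

*Proof of Theorem 4:* Take $A=G_1[V_1\setminus V_0]$ and $B=G_2[V_2\setminus V_0]$, which are independent, and let $m=\lfloor n^\delta n_0\rfloor$. Let $W$ be as in Lemma 10, and let $\Pi_W$ consist of the couples of $\Pi$ with both nodes in $W$. For a function $g$ on matchings, define

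$$F_W[g]=\mathrm E_\Pi\bigl[L_\Pi1_{\mathcal G_\Pi}\,g(\Pi_W)\bigr],\qquad \Lambda[g]=\mathrm E_W\,P_W\,F_W[g]^{\le2D}.$$

For each value of $H$, $\Lambda$ is a linear functional. It evaluates $g$ only at matchings between $A$ and $B$. By Lemma 12, $\Lambda[1]=1+o(1)$ w.h.p.

*Positivity.* Restrict $\mathcal U$ to these matchings, and let $r$ be the dimension of the restriction. Choose matchings $\pi_1,\dots,\pi_r$ that maximize the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the basis with $f_i(\pi_j)=1_{\{i=j\}}$ satisfies $|f_i|\le1$. Put $Q=(f_if_j)_{i,j}$, so that $\sum_jQ(\pi_j)=I$.

The matrix $F_W[Q]$ is PSD for every $H$. Hence every $S\in\mathcal C_D$ satisfies

$$\langle S,F_W[Q]^{\le2D}\rangle=\langle S,F_W[Q]\rangle\ge0 .$$

Lemma 12, applied to each entry, gives $\|F_W[Q]^{\le2D}\|_2\le2r$.

Let $M(H)$ be the projection onto the negative eigenspace of $\Lambda[Q]$. Choose $\eta>0$ so that $\Theta:=D^{1-\eta}\ge n^{\nu-3\varepsilon/4}$. By Lemma 10,

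$$-\langle M,\Lambda[Q]\rangle=-\mathrm E_W\langle P_WM,F_W[Q]^{\le2D}\rangle\le2r^{3/2}e^{-\Theta}.$$

The left side is the expected sum of the absolute values of the negative eigenvalues. Since $\log r=o(\Theta)$, w.h.p. $\Lambda[Q]\succeq-e^{-\Theta/2}I$. The functional

$$g\mapsto\Lambda[g]+e^{-\Theta/2}\sum_jg(\pi_j)$$

is then nonnegative on squares from $\mathcal U$. Normalize it to obtain $\tilde{\mathrm E}$. The correction changes the values at $1$, $\Gamma$ and $\Phi$ by at most $e^{-\Theta/3}$. By construction, $\tilde{\mathrm E}x_u=0$ if $u$ contains a node of $V_0$.

*Value.* Write $\Gamma=\sum_{e=\{u,u'\}}c_e(H)x_ux_{u'}$, where $|c_e|\le2$ and $c_e$ depends only on the two edge indicators of $e$. Let $f_e=\mathrm E_WP_WF_W[x_ux_{u'}]$.

Multiplication by $c_e$ changes widths by at most four. Thus $c_ef_e^{\le2D}-(c_ef_e)^{\le2D}$ involves only the parts of $f_e$ with width in $(2D-4,2D+4]$. By Lemma 12, its norm is at most $e^{-D}$.

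Also, multiplication by $c_e$ commutes with $P_W$ whenever $e\subseteq\Pi_W$. Summing over $e$, we obtain w.h.p.

$$\Lambda[\Gamma]=\Bigl(\mathrm E_WP_W\mathrm E_\Pi\bigl[L_\Pi1_{\mathcal G_\Pi}\Gamma_{\Pi_W}\bigr]\Bigr)^{\le2D}+O(e^{-D/2}). \tag{8}$$

On $\mathcal G_\Pi$ we have $|\Gamma_{\Pi_W}|\le2m^2p_0$, because $1-\alpha\le s$. By Lemma 12, the nonconstant part of the main term has norm $o(m^2p_0)$.

Each pair of $\Pi$ survives in $\Pi_W$ with probability $\rho^4$. Under planting, w.h.p. $C_\Pi\sim m^2p_0/2$ and $\Phi_\Pi=m^2ps(1-s+o(1))$. The constant part is therefore

$$\rho^4m^2ps\,\bigl(\alpha-(1-s)+o(s)\bigr).$$

In the same way, $\Gamma_{\pi_0}=n_0^2ps(\alpha-(1-s)+o(s))$ w.h.p. Hence $\tilde{\mathrm E}\Gamma/\Gamma_{\pi_0}\sim\rho^4n^{2\delta}\ge n^\delta$.

Finally, (8) also holds with $\Phi$ in place of $\Gamma$. If $s=1$, its main term is then zero, so $|\tilde{\mathrm E}\Phi|\le e^{-\Theta/4}$. ■

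### D. Hard Constraints

Let $s=1$, $\varepsilon<\nu/2$ and $k=\lfloor n^{\nu-2\varepsilon}\rfloor$. We show that the gap persists at level $k$ of the sum-of-squares hierarchy when the constraints $x_ux_{u'}=0$ are imposed for all mismatched pairs.

Apply Theorem 4 at level $2k$, and put $\omega=\exp(-n^{\nu-\varepsilon})$. Call a matching *valid* if it avoids $V_0$ and has no mismatched pair. Write $x_S=\prod_{u\in S}x_u$.

For $T\subseteq S$ with $|S|\le2k$, both $x_S$ and $x_T-x_S$ equal their own squares. Hence $0\le\tilde{\mathrm E}x_S\le\omega$ for every invalid $S$ of size at most $2k$. Set these moments to zero. The level-$k$ moment matrix changes by at most $n^{O(k)}\omega$ in norm, and is now supported on valid matchings.

The sum of the evaluations at all valid matchings of size at most $k$ has moment matrix $JJ^{\mathsf T}$, where $J$ is their inclusion matrix. By Möbius inversion, $J^{-1}$ has entries $0,\pm1$, so $JJ^{\mathsf T}\succeq n^{-O(k)}I$. Adding $n^{O(k)}\omega$ times this sum restores positivity. After normalization, the gain changes by $o(1)$.

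## V. Conclusion

Under polynomially small node overlap, the exponent $\nu=2(ab+c)/(1-a)$ marks the size at which the true matching first contains a submatching too dense to arise by chance. Searching for such submatchings recovers the whole alignment. Neither semidefinite relaxations of the mismatch cost nor low-degree polynomials succeed with a smaller exponent. The statistical robustness found in [15] therefore does not extend to these methods, even when the shared parts of the two networks are identical.

The boundary cases $a=0$ and $b=0$ are not treated here. It also remains open whether hardness for all algorithms follows from a standard assumption, such as the planted clique conjecture.

## Appendix I: Standard Lemmas

*Lemma 13 (Chernoff and Bernstein bounds):* If $X$ is binomial with mean $\mu$, then

- $\mathrm P[X\le\mu/2]\le e^{-\mu/8}$;
- $\mathrm P[X\ge h]\le(e\mu/h)^h$ for $h>0$;
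- $\mathrm P[|X-\mu|\ge h]\le2e^{-h^2/(2\mu+h)}$ for $h>0$.

*Lemma 14 (small dense subgraphs [13]):* For each real $\kappa>1$ there is $C$ such that the following holds for all large $d$. A graph on $n$ nodes with average degree at least $d$, where $d\le n^{1-1/\kappa}$, has a nonempty subgraph with average degree at least $2\kappa$ on at most $nd^{-\kappa/(\kappa-1)}(\log d)^C$ nodes.

For a complex matrix-valued function on a finite probability space, let $\|f\|_q=(\mathrm E\|f\|_{S_q}^q)^{1/q}$, where $S_q$ is the Schatten norm. Let $\|f\|_\infty$ be the maximum of the operator norm.

*Lemma 15 (Riesz–Thorin and Stein interpolation; see [22]):* Let $T_z$ be a bounded continuous family of linear maps between such spaces on the strip $0\le\mathrm{Re}\,z\le1$, analytic in its interior. Suppose that $\|T_z\|_{q_j\to q_j}\le K_j$ on $\mathrm{Re}\,z=j$, for $j=0,1$. If $0<\vartheta<1$ and $1/q=(1-\vartheta)/q_0+\vartheta/q_1$, then

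$$\|T_\vartheta\|_{q\to q}\le K_0^{1-\vartheta}K_1^\vartheta .$$

In particular, this applies to a single map.

## Appendix II: Chains and Cycles of Pairs

We prove Lemma 6 using the chain and cycle decomposition of [15]. Related generating functions appear in [5], [11], [24].

The expectation is at most

$$\sum_F\mathrm P[\text{all pairs in $F$ are common}]\prod_{e\in F}(2p_0w_e)^{-1},$$

where $F$ ranges over sets of pairs of $\sigma$. Identify each pair with its node pair in $G_1$. The map $e\mapsto\sigma(e)$ splits $F$ into maximal chains and full cycles, which involve disjoint node pairs of $G$.

A chain of $\ell$ pairs needs $\ell+1$ generator edges and $2\ell$ successful samplings, so it has probability $p\,p_0^\ell$. A cycle of $\ell$ pairs has probability $p_0^\ell$. Each summand is thus a product of terms

$$\frac{2^{-\ell}p}{\prod w_e}\ \text{ for chains},\qquad \frac{2^{-\ell}}{\prod w_e}\ \text{ for cycles}.$$

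The whole sum is at most $e^\Sigma$, where $\Sigma$ is the total of these terms over all possible chains and cycles.

In a chain, only the final pair can contain the last couple of a path. That pair has weight at least $vp$, and the others have weight at least $1$. A chain is determined by its first pair and its length. Chains therefore contribute at most $\binom v2\sum_{\ell\ge1}2^{-\ell}/v\le v/2$.

Next, take a cycle of $\ell$ pairs through a node pair $\{x,y\}$. If $\sigma^\ell$ fixes $x$ and $y$, both node orbits have length at most $\ell$. Then $\prod w_e\ge v$, and such cycles contribute at most $v/2$.

Otherwise $\sigma^\ell$ exchanges $x$ and $y$, so they are antipodal on one orbit. There are at most $v/2$ antipodal pairs, and each of their cycles contributes at most $1$.

Hence $\Sigma\le2v$. ■

## Appendix III: Smoothing by Node Deletion

We prove Lemma 10. Write $M=\psi^2$ with $\psi$ PSD, and delete nodes in stages. Each stage tests the width of every Fourier term of $\psi$ by counting how many of its nodes are deleted. Terms that pass all tests are essentially narrow. Terms that fail form PSD remainders, to which the procedure is applied afresh. A late failure wastes many deletions, so we make it exponentially unlikely.

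The notation below is local to this appendix. Norms include the expectation over the deleted sets.

### A. Two Inequalities

First, for PSD matrices $X,Y$,

$$\|X-Y\|_{S_4}^4\le\|X^2-Y^2\|_{S_2}^2. \tag{9}$$

This is a variant of the Powers–Størmer inequality [23]. If $e$ is a unit eigenvector of $X-Y$ with eigenvalue $\lambda$, then

$$|e^{\mathsf T}(X^2-Y^2)e|=|\lambda|\,e^{\mathsf T}(X+Y)e\ge\lambda^2.$$

Squaring and summing over an eigenbasis gives (9).

Second, by an argument of Pisier [21],

$$\|f^{=k}\|_8\le e^{8k}\|f\|_8. \tag{10}$$

Indeed, let $U_\zeta f=\sum_ke^{-\zeta k}f^{=k}$. This is an $L^2$ contraction when $\mathrm{Re}\,\zeta\ge0$. For real $\zeta\ge0$ it is an average of the maps $P_W$, and so an $L^\infty$ contraction.

Apply Lemma 15 with $\zeta=Re^{i\varphi z}$, where $R>0$ and $|\varphi|\le\pi/2$, at $\vartheta=1/4$. It follows that $U_\zeta$ is an $L^8$ contraction when $|\arg\zeta|\le\pi/8$. This sector contains the segment $8+i[-\pi,\pi]$. The average of $e^{k\zeta}U_\zeta f$ over that segment is $f^{=k}$, which gives (10).

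### B. The Stages

Fix an integer $K\ge2$ with $K\ge(12K)^{1-\eta/2}$. Let $\ell$ be the largest integer with $200(12K)^\ell\le D$, and put $J=K^\ell$.

One *step* keeps each remaining node with probability $e^{-80/J}$. Stage $j\in\{0,\dots,\ell\}$ consists of $K^j$ steps. It ends at time $T_j=1+K+\dots+K^j\le2K^j$, leaving a set $W_j$. Its deletion probability $u_j$ satisfies $u_j\le Ku_{j-1}$, and $u_\ell=1-e^{-80}$. Set

$$h_0=0,\qquad h_j=100(12K)^j\quad(j\ge1).$$

Suppose that stage $j$ deletes the set $X$, and let $f$ be a matrix-valued function of the graph present before that stage. Write $f=\sum_F\chi_Ff_F$, where $F$ ranges over sets of potential edges that each meet $X$, and $f_F$ depends only on $H[W_j]$. By orthonormality,

$$P_{W_j}(ff^*)=\sum_Ff_Ff_F^*. \tag{11}$$

In particular, every $P_W$ preserves $\mathcal C_D$.

Let $\mathcal A_jf$ be the horizontal concatenation of the blocks $f_F$ with $|V(F)\cap X|\le h_j$. Let $\mathcal B_jf$ be that of the other blocks. We pad both with zero blocks, so that their dimensions do not depend on $X$.

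By (11), both maps are contractions on $L^2$ and $L^\infty$. By Lemma 15, they are also contractions on $L^4$ and $L^8$.

The Fourier coefficient of $f$ at $E$ goes to $\mathcal A_jf$ if $|V(E)\cap X|\le h_j$, and to $\mathcal B_jf$ otherwise. Its width does not increase, and distinct coefficients occupy distinct positions.

Starting from $\psi_{-1}=\psi$, define

$$\psi_j=\mathcal A_j\psi_{j-1},\qquad R_j=(\mathcal B_j\psi_{j-1})(\mathcal B_j\psi_{j-1})^{\mathsf T}\succeq0 .$$

For every $W\subseteq W_\ell$, (11) gives

$$P_WM=P_W(\psi_\ell\psi_\ell^{\mathsf T})+\sum_{j=0}^\ell P_WR_j. \tag{12}$$

### C. Three Estimates

*The first remainder.* Since $h_0=0$, we have $R_0=P_{W_0}M-(P_{W_0}\psi)^2$. Let $H'$ be a conditionally independent copy of $H$ given $H[W_0]$. Then $R_0$ is half the conditional expectation of $(\psi(H)-\psi(H'))^2$. By Jensen's inequality and (9),

$$\|R_0\|_2^2\le\tfrac14\mathrm E\|M(H)-M(H')\|_{S_2}^2=\tfrac12\bigl(\|M\|_2^2-\|P_{W_0}M\|_2^2\bigr).$$

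With $\delta_0=3^{-1/2}$, it follows that

$$\min\bigl(\|R_0\|_2,\|P_{W_0}M\|_2\bigr)\le\delta_0\|M\|_2. \tag{13}$$

*Later remainders.* Let $j\ge1$. A coefficient of width $k$ before stage $j-1$ passes that stage and fails stage $j$ with probability at most

$$\mathrm P[\mathrm{Bin}(k,u_{j-1})\le h_{j-1}]\cdot\mathrm P[\mathrm{Bin}(k,u_j)>h_j].$$

Put $y=h_j/(6K)\ge2h_{j-1}$. If $ku_{j-1}\ge y$, the first factor is at most $e^{-y/8}$. Otherwise $ku_j\le h_j/6$, and the second factor is at most $2^{-h_j}\le e^{-y/8}$.

By Parseval's identity, the linear map $\mathcal B_j\mathcal A_{j-1}\cdots\mathcal A_0$ has $L^2$ norm at most $e^{-y/16}$. It is an $L^\infty$ contraction, so its $L^4$ norm is at most $e^{-y/32}$. Since $\|ff^*\|_2=\|f\|_4^2$ and $y\ge200K^{j-1}$,

$$\|R_j\|_2\le\delta_j\|M\|_2,\qquad \delta_j=\exp(-12K^{j-1}). \tag{14}$$

*The accepted part.* Let $k>D\ge2h_\ell$. A coefficient of width at least $k$ passes the last stage with probability at most $2^ke^{-40k}\le e^{-39k}$.

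The linear map $\psi\mapsto\psi_\ell^{=k}$ therefore has $L^2$ norm at most $e^{-39k/2}$. By (10), its $L^8$ norm is at most $e^{8k}$. Interpolation bounds its $L^4$ norm by $e^{-13k/2+16k/3}\le e^{-k}$.

Summing over $k>D$ gives $\|\psi_\ell-\psi_\ell^{\le D}\|_4\le e^{-D}\|\psi\|_4$. By Hölder's inequality,

$$\bigl\|\psi_\ell\psi_\ell^{\mathsf T}-\psi_\ell^{\le D}(\psi_\ell^{\le D})^{\mathsf T}\bigr\|_2\le3e^{-D}\|M\|_2. \tag{15}$$

### D. The Recursion

Let $\epsilon_T$ be the supremum, over PSD-valued $M$ with $\|M\|_2\le1$, of the expected distance from $P_WM$ to $\mathcal C_D$ after $T$ steps. Clearly $\epsilon_T\le1$.

Let $T>T_\ell$. If the minimum in (13) is attained by $R_0$, use (12). We approximate its first term by (15). To each $R_j$ we apply the definition of $\epsilon_{T-T_j}$, conditionally on the first $T_j$ steps. If the minimum is attained by $P_{W_0}M$, we apply the definition of $\epsilon_{T-1}$ to that function instead. In both cases,

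$$\epsilon_T\le3e^{-D}+\sum_{j=0}^\ell\delta_j\,\epsilon_{T-T_j}.$$

With $\lambda=1/(10K)$, the values in (13) and (14) satisfy $\sum_j\delta_je^{\lambda T_j}\le3/4$. Induction on $T$, starting from the trivial range $T\le T_\ell$, gives

$$\epsilon_T\le12e^{-D}+e^{-\lambda(T-T_\ell)}.$$

After $T=3J$ steps, each node survives with probability $e^{-240}=\rho$, and the error is at most $12e^{-D}+e^{-J/(10K)}$. Finally, $J\ge(D/(2400K))^{1-\eta/2}$, so this is at most $\exp(-D^{1-\eta})$ for large $D$. ■
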